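# On Statistical Testing of Simplices: Comparing Two Mixtures Without Learning Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Two datasets are drawn uniformly from two unknown $K$-dimensional simplices. We ask how many points are needed to decide whether the simplices are equal or at total-variation distance at least $\epsilon$. The answer is $\Theta(K^{3/2}/\epsilon)$, with no logarithmic factors and no assumption on shape. We also show that the answer drops to $\Theta(K^{1/2}/\epsilon)$ when one simplex is known. Both rates are polynomially below the $\tilde\Theta(K^2/\epsilon)$ cost of learning. For datasets of sizes $n_1\ge n_2$, every test needs $n_1^3n_2=\Omega(K^6/\epsilon^4)$. The optimal test compares first moments in thin slabs around roughly fitted facets. The lower bound hides a random tilt of the facets from the points nearest the boundary, and controls the other points by a heat-flow inequality.

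## 1 Introduction

In the unmixing problem, each measurement is a convex combination of unknown sources, such as the cell types in a tissue or the minerals in a hyper-spectral pixel. Often two datasets are available, from two cohorts or two scenes, and one wants to know whether the same sources produced both.

We study this question in the model of Najafi et al. [1]. Dataset $j\in\{1,2\}$ consists of the points
$$X^{(j)}_i=\Theta_j\,p^{(j)}_i\in\mathbb R^K,\qquad i=1,\dots,n_j,$$
where the $K+1$ columns of $\Theta_j$ are the sources and the weights $p_i^{(j)}$ are independent uniform Dirichlet vectors. The points are therefore uniform in the simplex $\mathcal S_j$ spanned by the sources. We wish to test
$$\mathcal S_1=\mathcal S_2\qquad\text{against}\qquad \mathcal D_{\rm TV}(\mathbb P_{\mathcal S_1},\mathbb P_{\mathcal S_2})\ge\epsilon. \tag{1}$$

By [1], the smallest enclosing simplex learns each $\mathcal S_j$ from $O(\frac{K^2}{\epsilon}\log\frac K\epsilon)$ points, so this many suffice for (1). Can two simplices be compared before either can be learned? Does it help to know one of them exactly? Both answers are yes. For $\epsilon$ below an absolute constant, the sample complexities are as follows.

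| Task | Number of points | Reference |
|---|---|---|
| Test against a known simplex | $\Theta(K^{1/2}/\epsilon)$ | Theorem 3 |
| Compare two unknown simplices | $\Theta(K^{3/2}/\epsilon)$ | Theorems 1 and 2 |
| Learn a simplex | $\tilde\Theta(K^{2}/\epsilon)$ | [1] and Corollary 1 |

Here is an informal reason for the exponent $3/2$. A sample of size $n$ locates each facet up to a slab of probability about $K/n$. Viewed at this resolution the boundary is blurred, and the problem behaves like a regular one with $K^2$ parameters, each observed with noise $\sqrt K/n$. A distance $\epsilon$, spread evenly, tilts each facet by $\epsilon/K$, for a total squared tilt of $\epsilon^2/K$. A quadratic statistic fluctuates by $K\cdot K/n^2$. The two quantities match at $n=K^{3/2}/\epsilon$.

Section 1.1 discusses earlier work, and Section 2 sets up the notation. Section 3 states the results and describes the test. Section 4 lists what remains open. The proofs are in Appendices A and B.

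### 1.1 Related Works

Two lines of work are relevant: estimation of simplices, and minimax testing of distributions.

Anderson, Goyal and Rademacher [2] learn a simplex in polynomial time from its third moments. They also give the random rescaling that turns a uniform point of a simplex into a linear image of independent exponentials. We use both ideas. Najafi et al. [1] prove the $\tilde O(K^2/\epsilon)$ bound and introduce a relaxed risk built from distances to facets. The gradient of that risk suggested the form of our statistic. Saberi et al. [3] treat Gaussian noise and prove an $\Omega(K/\epsilon)$ lower bound for noiseless learning. Li, Guo and Zeng [4] analyze a scalable estimator. These papers concern estimation, and we know of no earlier bound for (1) that improves on learning both simplices.

For smooth densities and Gaussian sequence models, one-sample and two-sample testing have the same complexity; see Gerber and Polyanskiy [5]. For distributions on $k$ symbols and constant $\epsilon$, they cost $k^{1/2}$ and $k^{2/3}$ samples respectively [6, 7]. Unequal sample sizes are treated in [8], and multivariate histograms in [9]. In the discrete case the gap comes from heavy symbols that mask light ones. Our densities are constant on their supports, and the gap comes from uncertainty about a sharp boundary. Reiß and Wahl [10] study one-sample testing of a nonparametric support boundary.

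Several of our tools are classical. Fitting a boundary by linear programming appears in non-regular regression [11], and facet-wise linear programs are used for unmixing in [12]. Our initial fit is a minimum-distance estimate [13]. The final statistic is a split-sample version of the mean test of Chen and Qin [14]. The one-sample lower bound uses the second-moment method [15], and the quantity in Lemma 7 is a second-order information in the sense of Bhattacharyya [16].

## 2 Notation and Definitions

Put $d\triangleq K+1$. Let $\mathbb S_K$ be the set of simplices of positive volume in $\mathbb R^K$, and let $\mathbb P_{\mathcal S}$ be the uniform law on $\mathcal S$. We write $|\cdot|$ for the Euclidean norm, $e_k$ for the basis vectors and $\mathbf 1$ for the all-one vector. The letters $c,C$ denote positive absolute constants that may change from line to line. Integrating the minimum of the two densities gives
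$$\mathcal D_{\rm TV}(\mathbb P_{\mathcal S_1},\mathbb P_{\mathcal S_2})=\max\{\mathbb P_{\mathcal S_1}(\mathcal S_2^c),\ \mathbb P_{\mathcal S_2}(\mathcal S_1^c)\}. \tag{2}$$
The two terms are equal when the volumes are equal.

**Definition 1.** A *two-sample $\epsilon$-test* is a possibly randomized procedure that receives $n_j$ independent points from $\mathbb P_{\mathcal S_j}$, for $j=1,2$. For all $\mathcal S_1,\mathcal S_2\in\mathbb S_K$, it must accept with probability at least $2/3$ if $\mathcal S_1=\mathcal S_2$, and reject with probability at least $2/3$ if their distance is at least $\epsilon$. A *one-sample $\epsilon$-test* has the same task, but is given $\mathcal S_1$ itself.

**Lifting.** Throughout, $E=(E_1,\dots,E_d)$ has independent standard exponential coordinates. For a simplex with vertex matrix $\Theta$, let $V$ be the invertible $d\times d$ matrix obtained by appending the row $\mathbf 1^T$. If $X\sim\mathbb P_{\mathcal S}$ and $R\sim\mathrm{Gamma}(d,1)$ are independent, the *lifted point* $Y\triangleq R\,(X,1)$ has the law of $VE$ [2]. For two simplices, with their vertices in any order, the matrix $M\triangleq V_1^{-1}V_2$ satisfies
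$$\mathbf 1^TM=\mathbf 1^T,\qquad \mathcal D_{\rm TV}(\mathbb P_{\mathcal S_1},\mathbb P_{\mathcal S_2})=\max\{\mathbb P(ME\not\ge0),\ \mathbb P(M^{-1}E\not\ge0)\}. \tag{3}$$

**Norms.** For a vector $a$, and a matrix $N$ with rows $N_k$, put
$$\|a\|_*^2\triangleq\mathbb E(a\cdot E)^2=|a|^2+(a\cdot\mathbf 1)^2,\qquad \|N\|_*^2\triangleq\sum_k\|N_k\|_*^2=\|N\|_F^2+|N\mathbf 1|^2 .$$
In a product $aN$, the vector $a$ is a row. We have $\|aN\|_*\le|a|\,\|N\|_*$, $\|LN\|_*\le\|L\|_{\rm op}\|N\|_*$ and $\|N\|_{\rm op}\le\|N\|_*$. Setting one entry of $a$ to zero multiplies $\|a\|_*$ by at most $3$.

**Definition 2.** Write a $d\times d$ matrix as $A=\mathrm{diag}(\alpha)+B$, where $B$ has zero diagonal and rows $b_k$. Put $\beta_k=\beta_k(A)\triangleq\|b_k\|_*$, and
$$\mathcal N(\rho,\gamma)\triangleq\{A:\ \max_k\beta_k\le\rho,\ \ \|A-I\|_*\le\gamma\}.$$

The condition $UV\in\mathcal N(\rho,\gamma)$ says that the rows of $U$ describe the facets to accuracy $\rho$ and are correctly scaled.

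We use three published facts.

**(F1)** If a real random variable $Z$ has a log-concave density, then for $s,w>0$,
$$\mathbb P(|Z|>s\|Z\|_2)\le e^{1-s},\qquad \mathbb P(|Z|\le w)\le \frac{Cw}{\|Z\|_2},\qquad \mathbb P\Big(Z\le\mathbb EZ-\tfrac16\mathrm{sd}(Z)\Big)\ge\tfrac15 .$$
The first bound is in [17] and the second in [18]. The third holds because $\mathbb P(Z\le\mathbb EZ)\ge1/e$ and the density is at most $1/\mathrm{sd}(Z)$ [17]. In particular, the $L^1$, $L^2$ and $L^4$ norms of $Z$ are comparable. All this applies to non-constant affine functions of $E$.

**(F2)** For $N\ge Cd/\delta^2$ i.i.d. points in $\mathbb R^d$, with probability at least $1-e^{-N\delta^2/2}$, the empirical measure of every halfspace is within $\delta$ of its probability [13].

**(F3)** If $v_1,\dots,v_m$ are i.i.d. isotropic log-concave vectors in $\mathbb R^q$ and $m\ge Cq$, then with probability at least $1-e^{-c\sqrt q}$, all eigenvalues of $\sum_iv_iv_i^T$ lie in $[m/2,2m]$ [19].

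## 3 Statistical Testing of Simplices: Method and Results

Our first result is the upper bound, which holds for simplices of any shape.

**Theorem 1 (Sample Complexity of Comparison).** *For all $K\ge1$ and $\epsilon\in(0,1]$, Algorithm 1 below is a two-sample $\epsilon$-test whenever*
$$n_1,n_2\ \ge\ C\,K^{3/2}/\epsilon .$$

A majority vote over $O(\log\frac1\zeta)$ repetitions reduces the error probability to $\zeta$. The next theorem shows that the rate is optimal, and limits how far one large dataset can compensate for a small one.

**Theorem 2 (Lower Bound for Comparison).** *There are absolute constants $c,\epsilon_0>0$ such that, for all $K\ge1$ and $0<\epsilon\le\epsilon_0$, every two-sample $\epsilon$-test with $n_1\ge n_2$ satisfies*
$$n_1^3\,n_2\ \ge\ c\,K^6/\epsilon^4 .$$
*In particular, $n_1=\Omega(K^{3/2}/\epsilon)$. This remains true if both simplices are promised to be images of a fixed regular simplex under volume-preserving affine maps that change no distance by more than $1\%$.*

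A regularity assumption such as the isoperimetricity of [1] therefore does not help. Under the promise of Theorem 2, one-sample testing needs only $\lceil2/\epsilon\rceil$ points, since by (2) it suffices to look for a point outside $\mathcal S_1$. Without the promise, $\mathcal S_2$ may lie inside $\mathcal S_1$, and the dimension matters again.

**Theorem 3 (Testing Against a Known Simplex).** *For all $K\ge1$ and $\epsilon\in(0,1]$, there is a one-sample $\epsilon$-test that uses at most $C\sqrt K/\epsilon$ points. For $\epsilon\le1/4$, every such test needs $c\sqrt K/\epsilon$ points.*

Theorem 2 also certifies that both testing problems are easier than learning.

**Corollary 1 (Comparison Is Cheaper than Learning).** *For $\epsilon$ below an absolute constant, learning every $\mathcal S\in\mathbb S_K$ to total-variation error $\epsilon$, with probability $0.9$, requires $cK^2/\epsilon$ points.*

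The theorems are proved in Appendix A and the corollary in Appendix B.

### 3.1 Construction of the Test

The test first fits the facets. Given lifted points $Y_1,\dots,Y_N$ with mean $\bar Y$, choose a rational matrix $\hat V$ such that the law of $\hat VE$ and the empirical measure differ by at most $\delta_1/2$ on every halfspace. The absolute constant $\delta_1$ is fixed in the proof of Lemma 4. For each column $\hat v_k$ of $\hat V$, solve the linear program
$$u_k\in\arg\max\{u\cdot\hat v_k:\ \ u\cdot Y_i\ge0\ \text{for all }i,\ \ u\cdot\bar Y=1\}. \tag{4}$$
The *facet fit* is the matrix $U$ with rows $u_k$. If either step has no solution, set $U=I$.

In the coordinates $x=UY$, the $k$th facet lies near $\{x_k=0\}$. For a width $t>0$, define
$$\lambda\triangleq t\sqrt d,\qquad \phi_0\triangleq\lambda,\qquad\phi_k(x)\triangleq\mathbb 1\{x_k\le t\},\qquad \psi(x)\triangleq\big(\phi_k(x)\,(1,\,x-\mathbf 1)\big)_{k=0}^d\in\mathbb R^{(d+1)^2}. \tag{5}$$
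Block $k\ge1$ of $\psi$ records whether a point is near the $k$th facet, and where along it. Block $0$ records the overall mean.

> **Algorithm 1: Comparison of two simplices.** Let $\gamma_0,c_0$ be the absolute constants of Lemma 5. Put $t=\gamma_0\epsilon/\sqrt d$, $\gamma=\gamma_0/12^3$ and $\rho=\gamma t$.
>
> 1. Lift all points, and take three disjoint parts of $N=\lfloor\min(n_1,n_2)/3\rfloor$ points from each dataset.
> 2. Compute facet fits $U_1,U_2$ from the two first parts.
> 3. Reject unless $U_2$ is invertible and $U_1U_2^{-1}\Pi\in\mathcal N(144\rho,144\gamma)$ for some permutation matrix $\Pi$.
> 4. Let $D$ be the difference between the averages of $\psi(U_1Y)$ over the two second parts. Define $D'$ likewise from the third parts.
> 5. Reject if $D\cdot D'>c_0^2\epsilon^2/(2d)$. Otherwise accept.

Theorem 1 concerns sample complexity only. We claim no bound on the time needed to find $\hat V$.

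## 4 Conclusions

Deciding whether two uniformly mixed datasets share their sources takes $\Theta(K^{3/2}/\epsilon)$ points. This is a factor $K$ more than testing against known sources, and a factor $\sqrt K$ less than learning, up to the logarithm in [1].

For simplices of equal volume, the curve $n_1^3n_2=K^6/\epsilon^4$ is attained at $n_1=n_2$ by Theorem 1. Up to a logarithm, it is also attained at $n_2\asymp1/\epsilon$, by learning $\mathcal S_1$ and counting the points that fall outside the estimate. We have not proved that it is attained between these ends. We also leave open the optimal dependence on the error probability, and the effect of additive noise.

## Appendix A: Proof of Theorems

The two upper bounds share the following three lemmas. All lemmas are proved in Appendix B.

**Lemma 1.** *For every $\eta\in(0,1)$ there is $\delta>0$, independent of $d$, with the following property. Suppose that $a\ne0$ and that the distribution functions of $a\cdot E$ and $a'\cdot E$ differ by at most $\delta$. Then $\big||a'|-|a|\big|\le\eta|a|$. If moreover $a=e_k$, then $\|a'-e_j\|_*\le\eta$ for some $j$.*

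**Lemma 2.** *Let $x=AE$, where all $\alpha_k\in[\frac12,2]$ and all $\beta_k\le\frac14$. For $t\in[0,1]$, indices $k\ne l$, and any affine function $g$ of $E$,*
$$\mathbb E\big[g^2\,\mathbb 1\{x_k\le t\}\big]\le C(t+\beta_k)\,\mathbb Eg^2,\qquad \mathbb E\big[g^2\,\mathbb 1\{x_k\le t,\ x_l\le t\}\big]\le C(t+\beta_k)(t+\beta_l)\,\mathbb Eg^2 .$$

**Lemma 3.** *(i) If $\gamma\le\frac12$ and $A,A'\in\mathcal N(\rho,\gamma)$, then $A^{-1}$ and $AA'$ belong to $\mathcal N(12\rho,12\gamma)$.*

*(ii) For $M=V_1^{-1}V_2$, we have $\mathcal D_{\rm TV}(\mathbb P_{\mathcal S_1},\mathbb P_{\mathcal S_2})\le C\sum_k\beta_k(M)$.*

### Proof of Theorem 1

We need three estimates: the accuracy of the facet fit, the size of the signal, and the size of the noise.

**Lemma 4.** *Let $0<\gamma\le\frac12$ and $0<\rho\le\gamma/\sqrt d$. If $N\ge C(\gamma)\,d/\rho$, then with probability at least $0.99$, the facet fit satisfies $UV\in\mathcal N(\rho,\gamma)$ for some ordering of the vertices.*

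**Lemma 5.** *There are absolute constants $\gamma_0,c_0\in(0,\frac16]$ with the following property. Suppose that $t\sqrt d\le\gamma_0$, that $A,A'\in\mathcal N(\gamma_0t,\gamma_0)$, and that $A^{-1}A'=V_1^{-1}V_2$. Then*
$$|\mathbb E\psi(AE)-\mathbb E\psi(A'E)|\ \ge\ \frac{c_0}{\sqrt d}\,\mathcal D_{\rm TV}(\mathbb P_{\mathcal S_1},\mathbb P_{\mathcal S_2}).$$

**Lemma 6.** *For $t$ and $A$ as in Lemma 5, $\ \|\mathbb E\,\psi(AE)\psi(AE)^T\|_F\le Cdt$.*

In Algorithm 1 we have $d/\rho=Cd^{3/2}/\epsilon$, so Lemma 4 applies. With probability at least $0.98$, after ordering the vertices, $A_j\triangleq U_jV_j\in\mathcal N(\rho,\gamma)$ for $j=1,2$. Condition on first parts for which this holds. Note that $\mathcal N(\rho,\gamma)$ is invariant under conjugation by permutation matrices.

If $\mathcal S_1=\mathcal S_2$, then $V_1=V_2\Pi$ for a permutation matrix $\Pi$. Thus $U_1U_2^{-1}\Pi=A_1(\Pi^TA_2^{-1}\Pi)$, and Step 3 does not reject, by Lemma 3(i).

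Under either hypothesis, if Step 3 does not reject, then Lemma 3(i) gives
$$A'\triangleq U_1V_2\Pi=(U_1U_2^{-1}\Pi)(\Pi^TA_2\Pi)\in\mathcal N(12^3\rho,12^3\gamma)=\mathcal N(\gamma_0t,\gamma_0).$$
The vectors $U_1Y$ from the two datasets have the laws of $A_1E$ and $A'E$. After reordering the vertices of $\mathcal S_2$, Lemmas 5 and 6 apply to this pair.

Let $\Delta$ and $\Gamma$ be the common mean and covariance of the independent vectors $D,D'$. Put $\tau=c_0^2\epsilon^2/(2d)$. Under the null hypothesis $\Delta=0$. Under the alternative $|\Delta|^2\ge2\tau$, by Lemma 5. By Lemma 6,
$$\|\Gamma\|_F\le Cdt/N\le\tau/1000$$
once $N\ge Cd^{3/2}/\epsilon$. The statistic $D\cdot D'$ has mean $|\Delta|^2$ and variance
$$\|\Gamma\|_F^2+2\Delta^T\Gamma\Delta\le\|\Gamma\|_F^2+2\|\Gamma\|_F|\Delta|^2 .$$
By Chebyshev's inequality, Step 5 errs with probability at most $0.01$ under either hypothesis. ∎

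### Proof of Theorem 2

Comparing a simplex with a translate at distance $\epsilon$ shows that $n_2\ge1/(3\epsilon)$. This proves the theorem for bounded $K$, so we may assume that $m\triangleq\lfloor d/4\rfloor$ exceeds a large absolute constant.

We may also assume $n_1\ge m$. Otherwise a test with sizes $(m,m)$ exists, and the bound proved below would give $m^4\ge cK^6/\epsilon^4$, which is false for small $\epsilon_0$. In this proof all vectors are columns.

**Step 1: the priors.** Identify $\mathbb R^K$ isometrically with the hyperplane $\{x\in\mathbb R^d:x\cdot\mathbf 1=1\}$, and let $\mathcal S_0$ be the standard simplex. For $x\in\mathbb R^d$, put $z(x)\triangleq2^{-1/2}(x_j-x_{m+j})_{j\le m}$. For an $m\times m$ matrix $\Xi$, define the linear map $L_\Xi$ by
$$x_{2m+k}\mapsto x_{2m+k}+(\Xi z(x))_k,\qquad x_{3m+k}\mapsto x_{3m+k}-(\Xi z(x))_k\qquad(k\le m),$$
with all other coordinates unchanged. This map preserves volume and coordinate sums. Moreover, $L_\Xi L_H=L_{\Xi+H}$ and $\|L_\Xi-I\|_{\rm op}\le\sqrt2\|\Xi\|_{\rm op}$.

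Put $\mathcal S_\Xi\triangleq L_\Xi\mathcal S_0$. Dividing $L_\Xi E$ by its coordinate sum gives a uniform point of $\mathcal S_\Xi$. It therefore suffices to treat tests that observe copies of $L_\Xi E$. The vector $z=z(E)$ is isotropic, with independent log-concave coordinates.

For a large constant $C_0$, let
$$s\triangleq C_0^2\epsilon^2/m^3,\qquad s'\triangleq10^4m^2s .$$
Let $H$ and $\Xi$ be independent matrices with i.i.d. $N(0,s)$ and $N(0,s')$ entries, respectively. The null prior is the pair $(\mathcal S_\Xi,\mathcal S_\Xi)$, and the alternative prior is $(\mathcal S_\Xi,\mathcal S_{\Xi+H})$.

With probability at least $0.99$, the Gaussian matrices $\Xi$ and $\Xi+H$ have operator norm at most $C\sqrt{ms'}\le CC_0\epsilon$. The promise then holds if $\epsilon_0$ is small.

To check the separation, use affine invariance and (3):
$$\mathcal D_{\rm TV}(\mathbb P_{\mathcal S_\Xi},\mathbb P_{\mathcal S_{\Xi+H}})=\mathbb P(L_HE\not\ge0\mid H)=1-\mathbb E_z\,e^{-\|Hz\|_1}.$$
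Let $\ell$ be the sum of the Euclidean norms of the rows of $H$. With probability at least $0.99$, we have $\ell\ge\frac12m\sqrt{ms}=\frac12C_0\epsilon$. Given $H$, the variable $\|Hz\|_1$ has mean at least $c\ell$, by (F1), and second moment at most $\ell^2$. By the Paley–Zygmund inequality, the distance is at least $c\min(1,\ell)$. This is at least $\epsilon$ if we choose $C_0$ large and then $\epsilon_0$ small.

Consequently, a valid test forces the two mixture laws of the data to be at total-variation distance at least $1/4$. We now bound that distance from above.

**Step 2: rough and smooth observations.** Let $r\triangleq\kappa m/n_1$, where $\kappa\le\frac18$ is a small absolute constant. Split the exponential density as
$$e^{-y}=(1-p)f(y)+pf_0(y),\qquad (1-p)f(y)\triangleq e^{-y}(1-e^{-y/r})^4\qquad(y>0),$$
where $f$ and $f_0$ are probability densities. Since $1-(1-u)^4\le4u$ on $[0,1]$, we have $p\le4r\le\frac12$. Extended by zero, $f$ is a $C^2$ function on $\mathbb R$ with bounded derivatives. Direct differentiation gives, for $y>0$,
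$$f'^2/f\le C(e^{-y}+r^{-2}e^{-2y/r}),\qquad f''^2/f\le C(e^{-y}+r^{-4}e^{-2y/r}).$$
Hence
$$J_1\triangleq\int f'^2/f\le C/r,\qquad J_2\triangleq\int f''^2/f\le C/r^3. \tag{6}$$

For every data point, generate each of $E_{2m+1},\dots,E_{4m}$ from this mixture. Mark it *rough* if it came from $f_0$, and *smooth* otherwise. Let $\mathcal Z$ consist of all the marks and all the remaining coordinates. Then $\mathcal Z$ determines the vectors $z_i$ and is independent of $(\Xi,H)$. Revealing it can only increase the distance.

Given $\mathcal Z$, the rest of the data splits into $m$ independent blocks. Let $\xi$ and $h$ be the $k$th rows of $\Xi$ and $H$. Block $k$ contains, for each point $i$ of dataset $j$, two responses
$$y_i^\pm=E_i^\pm\pm\theta_j\cdot z_i .$$
Here $(\theta_1,\theta_2)=(\xi,\xi)$ under the null and $(\theta_1,\theta_2)=(\xi,\xi+h)$ under the alternative.

**Step 3: hiding $h$ from the rough observations.** Fix a block. Let $\mathcal I_j$ be the set of points of dataset $j$ that have a rough response in this block, so that $\mathbb E|\mathcal I_j|\le8rn_j$. Let $Z$ be the matrix with rows $z_i^T$, for $i\in\mathcal I_1\cup\mathcal I_2$. Put $q=\lfloor m/C\rfloor$, with $C\ge1$ as in (F3). Call the block *good* if $Z$ has at most $q$ rows and all eigenvalues of $ZZ^T$ lie in $[m/2,2m]$.

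For small $\kappa$, Chernoff's bound shows that the first condition fails with probability at most $e^{-cm}$. For the second, note that the marks are independent of the $z_i$. Pad $Z$ to $q$ rows with independent copies of $z^T$, and apply (F3) to its $m$ columns. Since $m$ is large, a union bound shows that all blocks are good with probability at least $0.99$.

In a good block, let $P$ be the diagonal projection onto the rows indexed by $\mathcal I_2$, and put
$$Q\triangleq Z^T(ZZ^T)^{-1}PZ,\qquad Q_1\triangleq-Q,\qquad Q_2\triangleq I-Q .$$
If $Z$ has no rows, put $Q=0$. Then $\|Q\|_{\rm op}\le2$, $\mathrm{rank}\,Q\le|\mathcal I_2|$ and $ZQ=PZ$. For a point $i$ of dataset $j$, define $w_i\triangleq Q_j^Tz_i$. The identity $ZQ=PZ$ says that
$$w_i=0\qquad\text{for every }i\in\mathcal I_1\cup\mathcal I_2. \tag{7}$$

Under the alternative, put $\xi'=\xi+Qh$. Then $\theta_j=\xi'+Q_jh$, so
$$y_i^\pm=E_i^\pm\pm\xi'\cdot z_i\pm w_i\cdot h. \tag{8}$$
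Modify the alternative by drawing $\xi'\sim N(0,s'I)$ independently of $h$ in (8). In one block, this costs Kullback–Leibler divergence at most $\mathbb E|Qh|^2/(2s')\le2ms/s'$. The cost over all blocks is at most $2\cdot10^{-4}$. By Pinsker's inequality, the conditional law of the data changes by at most $0.01$ in total variation.

Now $\xi'$ has the same law as the null parameter $\xi$. Reveal it and subtract its contribution. By (7), the rough responses are then identically distributed under the two hypotheses, and independent of the smooth ones. The smooth responses are i.i.d. with density $f$ under the null. Under the modified alternative, they are shifted by the independent Gaussian vector $(\pm w_i\cdot h)$.

**Step 4: the smooth observations.** Write $\mathsf h^2(F,F')\triangleq\int(\sqrt F-\sqrt{F'})^2$.

**Lemma 7.** *Let $F=f^{\otimes N}$, and let $F'$ be its convolution with $N(0,\Sigma)$. Then*
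$$\mathsf h^2(F,F')\le\frac1{16}\Big(2J_1^2\sum_{i\ne j}\Sigma_{ij}^2+J_2\sum_i\Sigma_{ii}^2\Big).$$

Each point contributes at most two smooth responses to a block. By Lemma 7 and (6), a good block therefore has
$$\mathsf h^2\le Cs^2\Big(r^{-2}\sum_{i\ne i'}(w_i\cdot w_{i'})^2+r^{-3}\sum_i|w_i|^4\Big), \tag{9}$$
where the sums run over points.

Condition on the marks of this block and on $Z$. The vectors $z_i$ with $i\notin\mathcal I_1\cup\mathcal I_2$ remain i.i.d. and isotropic. For two distinct such points, from datasets $j$ and $j'$,
$$\mathbb E(w_i\cdot w_{i'})^2=\|Q_jQ_{j'}^T\|_F^2,\qquad \mathbb E|w_i|^4\le C\|Q_j\|_F^4 ,$$
where the second bound uses (F1) and Minkowski's inequality. The first quantity is at most $C|\mathcal I_2|$ if $j=1$ or $j'=1$, and at most $Cm$ otherwise. The second is at most $Cm|\mathcal I_2|$ if $j=1$, and at most $Cm^2$ if $j=2$.

Using $\mathbb E|\mathcal I_2|\le8rn_2$, $r=\kappa m/n_1$ and $n_2\le n_1$, we obtain from (9)
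$$\mathbb E[\mathsf h^2\,\mathbb 1_{\rm good}]\le Cs^2\Big(\frac{n_1^2\,rn_2+n_2^2m}{r^2}+\frac{n_1m\,rn_2+n_2m^2}{r^3}\Big)\le\frac{Cs^2n_1^3n_2}{m}.$$

Finally, $\mathsf h^2$ is subadditive over independent blocks, and $\mathcal D_{\rm TV}\le\mathsf h$. Summing over the $m$ blocks and averaging over $\mathcal Z$ gives
$$\tfrac14\le0.01+0.01+(Cs^2n_1^3n_2)^{1/2}.$$
Hence $n_1^3n_2\ge c/s^2\ge cK^6/\epsilon^4$. ∎

### Proof of Theorem 3

**The test.** Work with $x=V_1^{-1}Y$, which has the law of $ME$. Let $\delta$ be given by Lemma 1 for $\eta=1/20$. Put $n=\lceil C_1\sqrt d/\epsilon\rceil$ and draw $C_2n$ points, where $C_1,C_2$ are large integer constants. Let $g_k\triangleq\min_{i\le n}x_{ik}$. Reject if any of the following occurs:

- (a) the empirical distribution function of some $x_k$, or of some $x_k-x_l$ with $k\ne l$, differs from its null value by more than $\delta/2$;
- (b) some point has a negative coordinate;
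- (c) the statistic $T\triangleq\sum_k(ng_k)_+^2$ exceeds $2d+100\sqrt d$.

Under the null, (a) has probability at most $0.01$, by the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound. Event (b) does not occur. The $ng_k$ are independent standard exponentials, so $T$ has mean $2d$ and variance $20d$. Thus (c) has probability at most $0.01$.

**Reduction of the alternative.** If one of the laws in (a) differs from its null value by more than $\delta$, then (a) occurs with probability at least $0.99$. Otherwise, by Lemma 1, each row of $M$ is within $1/20$ of a basis vector in $\|\cdot\|_*$, and any two rows are at Euclidean distance at least $0.95\sqrt2$. After reordering the vertices,
$$M=\mathrm{diag}(\alpha)+B,\qquad|\alpha_k-1|\le\tfrac1{20},\qquad\beta_k\le\tfrac14 .$$
By Lemma 3(ii), $\Lambda\triangleq\sum_k\beta_k\ge c\epsilon$.

Put $\nu_k=\mathbb P(x_k<0)$ and $\nu=\sum_k\nu_k$. The second-moment inequality and Lemma 2 give
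$$\mathbb P(x\not\ge0)\ge\frac{\nu^2}{\nu+C\Lambda^2}.$$
Let $\omega$ be a small constant, fixed below. If $\nu\ge\omega\Lambda$, or if some $\nu_k\ge\omega/n$, then $\mathbb P(x\not\ge0)\ge c(\omega)/n$. In that case (b) occurs with probability at least $0.99$ for large $C_2$. So assume that
$$\nu\le\omega\Lambda,\qquad\max_k\nu_k\le\omega/n. \tag{10}$$

Write $x_{ik}=\alpha_kE_{ik}+W_{ik}$. For fixed $k$, the $W_{ik}$ are i.i.d. copies of $W=b_k\cdot E$, independent of $(E_{ik})_i$. Put $g_k^0=\alpha_k\min_{i\le n}E_{ik}$, and decompose
$$T=T_0+\sum_kG_k-\sum_kL_k,\qquad T_0\triangleq\sum_k(ng_k^0)^2,$$
where $G_k$ and $L_k$ are the positive and negative parts of $(ng_k)_+^2-(ng^0_k)^2$.

**The baseline.** By (3), $\sum_k\alpha_k\ge d-\Lambda$. Hence $\mathbb ET_0=2\sum_k\alpha_k^2\ge2d-4\Lambda$. Also $\mathrm{Var}\,T_0\le25d$. So $T_0\ge2d-4\Lambda-100\sqrt d$ with probability at least $0.99$.

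**The losses.** By memorylessness, conditionally on $g_k^0>u$, the variable $g_k-u$ has the unconditional law of $g_k$. Therefore
$$\mathbb EL_k=\int_0^\infty2n^2u\,\mathbb P(g_k\le u<g_k^0)\,du\le n\nu_k\int_0^\infty2n^2u\,e^{-nu/\alpha_k}\,du\le3n\nu_k .$$
By (10), $\sum_kL_k\le300\,\omega n\Lambda$ with probability at least $0.99$.

**The gains.** Call $k$ *active* if $\beta_k>0$ and $\nu_k\le2\omega\beta_k$. By (10), the active indices carry at least half of $\Lambda$. Fix an active $k$ and a small constant $a$, and put
$$w=a\min\{\beta_k,\sqrt{\beta_k/n}\}.$$
Then $\nu_k\le2\omega\min\{\beta_k,1/n\}\le2\omega w/a$. Since $\nu_k\ge\frac w4\,\mathbb P(W<-w)$, fact (F1) gives
$$\mathbb P(W\le w)\le\frac{Cw}{\beta_k}+\frac{4\nu_k}w .$$
Conditioning on $W$ also gives $\mathbb P(x_k\le w)\le\nu_k+2w\,\mathbb P(W\le w)$.

Now condition on the value of $\min_{i\le n}E_{ik}$ and the index attaining it. At that index, $x_{ik}-g_k^0$ is a copy of $W$. At every other index it is a copy of $x_k$. Thus
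$$\mathbb P(g_k-g_k^0\le w)\le\mathbb P(W\le w)+n\,\mathbb P(x_k\le w)\le C(a+\omega/a).$$
Also $\mathbb P(ng_k^0\le a)\le2a$. Outside these two events,
$$G_k\ge(nw)^2+2anw\ge a^2n\beta_k .$$
Choose $a$, and then $\omega\le a^2/2400$, so that the two events have total probability at most $0.005$. By Markov's inequality, with probability at least $0.99$ the failing indices carry at most half of the active weight. In that case $\sum_kG_k\ge a^2n\Lambda/4$.

Altogether, with probability at least $0.97$,
$$T\ge2d-100\sqrt d+(a^2n/8-4)\Lambda .$$
Since $\Lambda\ge c\epsilon$, this exceeds $2d+100\sqrt d$ when $C_1$ is large. This proves the upper bound.

**The lower bound.** Let $\mathcal S_1$ be the standard simplex, $q=\lfloor\sqrt d\rfloor$ and $v=2\epsilon/(qK)$. For a set $J$ of $q$ indices, let $\mathcal S_J=\{p\in\mathcal S_1:p_k\ge v\text{ for }k\in J\}$. This is a simplex of relative volume $(1-vq)^K\le e^{-2\epsilon}\le1-\epsilon$, so it is at distance at least $\epsilon$ from $\mathcal S_1$.

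Draw $J,J'$ independently and uniformly, and put $j=|J\cap J'|$. For $n$ points, the $\chi^2$-divergence of the mixture from the null satisfies
$$1+\chi^2=\mathbb E\Big(\frac{1-2vq+vj}{(1-vq)^2}\Big)^{Kn}\le\mathbb E\,e^{8n\epsilon j/q}\le\exp\Big(\frac{q^2}d\big(e^{8n\epsilon/q}-1\big)\Big).$$
The first inequality uses $vq\le\frac12$. The second is Hoeffding's comparison of hypergeometric and binomial moment generating functions. If $n\le q/(100\epsilon)$, then $\chi^2<0.1$. The total-variation distance is then below $1/3$, and no test exists. ∎

## Appendix B: Proofs of Lemmas and Corollaries

### Proof of Corollary 1

Suppose that $n$ points suffice for learning. Restrict attention to simplices of one fixed volume. Learn $\mathcal S_1$, and replace the estimate by a nearly closest simplex $\hat{\mathcal S}$ of that volume. With probability at least $0.9$, it is within $3\epsilon$ of $\mathcal S_1$.

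By (2), $\mathbb P_{\mathcal S_2}(\hat{\mathcal S}^c)$ is then at most $3\epsilon$ if $\mathcal S_2=\mathcal S_1$, and at least $9\epsilon$ if the two are at distance at least $12\epsilon$. Counting among $C/\epsilon$ points of $\mathcal S_2$ separates these cases with probability $0.9$. Theorem 2 gives $\max(n,C/\epsilon)^3\ge cK^6/\epsilon^3$, which is the claim for large $K$. For bounded $K$, two translates at distance $3\epsilon$ show that $n\ge c/\epsilon$. ∎

### Proof of Lemma 1

Rescale so that $|a|=1$. Put $Z=a\cdot E-a\cdot\mathbf 1$ and $Z'=a'\cdot E-a\cdot\mathbf 1$. For $\delta\le\frac18$, the variable $Z'$ is non-constant and $\mathbb P(|Z'|\le2)\ge\frac12$. By (F1), $\|Z'\|_2\le C$, and the two distribution functions differ at $u$ by at most $\min(\delta,Ce^{-c|u|})$.

Integration by parts shows that the first three moments differ by an amount that tends to zero with $\delta$, uniformly in $d$. The first three cumulants of $a\cdot E$ are $\sum_j a_j$, $\sum_j a_j^2$ and $2\sum_j a_j^3$. So for any $\eta'>0$ we can choose $\delta$ such that these three power sums change by at most $\eta'$ when $a$ is replaced by $a'$. This proves the first claim.

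If $a=e_k$, then
$$\max_ja_j'\ge\frac{\sum_j a_j'^3}{\sum_j a_j'^2}\ge1-2\eta' .$$
For the maximizing $j$, we get $|a'-e_j|^2\le5\eta'$ and $|(a'-e_j)\cdot\mathbf 1|\le\eta'$. Take $\eta'$ small enough. ∎

### Proof of Lemma 2

Assume $\mathbb Eg^2=1$, so that each coefficient of $g$ on $E$ is at most $1$ in absolute value. Let $x_k^0,x_l^0,g^0$ be obtained from $x_k,x_l,g$ by setting $E_k=E_l=0$. By (F1), their $L^4$ norms are at most $C\beta_k$, $C\beta_l$ and $C$.

Adding the inequalities $x_k\le t$ and $x_l\le t$ gives
$$E_k+E_l\le Z\triangleq4(2t+|x_k^0|+|x_l^0|).$$
Substituting back gives $E_k\le Z_k\triangleq2(t+|x_k^0|+\beta_kZ)$, and likewise $E_l\le Z_l$. The pair $(E_k,E_l)$ has density at most $1$ and is independent of $(Z,Z_k,Z_l,g^0)$. The second expectation in the lemma is therefore at most
$$\mathbb E\big[Z_kZ_l(|g^0|+Z)^2\big]\le C(t+\beta_k)(t+\beta_l),$$
by Hölder's inequality. For the first expectation, set only $E_k$ to zero and use $E_k\le2(t+|b_k\cdot E|)$ in the same way. ∎

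### Proof of Lemma 3

(i) Let $W=A^{-1}$. Then $\|W\|_{\rm op}\le2$ and $\|W-I\|_*=\|W(I-A)\|_*\le2\gamma$. The $k$th row of $AW=I$ reads $\alpha_kW_k=e_k-b_kW$. Here $\alpha_k\ge\frac12$ and $\|b_kW\|_*\le\beta_k(1+\|W-I\|_*)\le2\beta_k$. Deleting the $k$th entry gives
$$\beta_k(A^{-1})\le12\,\beta_k(A). \tag{11}$$
Similarly, $\|AA'-I\|_*\le\|A(A'-I)\|_*+\|A-I\|_*\le3\gamma$. The $k$th row of $AA'$ is $\alpha_k\alpha_k'e_k+\alpha_kb_k'+b_kA'$, so $\beta_k(AA')\le6\rho$.

(ii) Write $M=\mathrm{diag}(\alpha)+B$ and $\Lambda=\sum_k\beta_k$. We may assume $\Lambda\le1/50$. The column sums in (3) give $\alpha-\mathbf 1=-\sum_kb_k$. Hence $|\alpha-\mathbf 1|\le\Lambda$ and $\|M-I\|_*\le3\Lambda$. By part (i) and (11), Lemma 2 applies to both $M$ and $M^{-1}$. With $t=0$, $g=1$ and a union bound, it shows that both probabilities in (3) are at most $C\Lambda$. ∎

### Proof of Lemma 4

Let $\delta_1$ be given by Lemma 1 for $\eta=10^{-5}$, and put $\rho_0=\rho/100$. Write $E^{(i)}=V^{-1}Y_i$, with mean $\bar E$. With probability at least $0.99$, the following three events all hold:

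- (a) the empirical measure is within $\delta_1/4$ of the true law on all halfspaces;
- (b) $|\bar E-\mathbf 1|\le\gamma/100$;
- (c) for every $k$ and every $b\ne0$ whose $k$th entry is zero, some $i$ satisfies $E^{(i)}_k\le\rho_0$ and $b\cdot E^{(i)}\le b\cdot\mathbf 1-|b|/6$.

Event (a) follows from (F2), and (b) from $\mathbb E|\bar E-\mathbf 1|^2=d/N$. For (c), fix $k$. Except with probability $e^{-cN\rho_0}$, at least $N\rho_0/4$ points have $E_k^{(i)}\le\rho_0$. Their other coordinates are i.i.d. exponentials, and each halfspace in (c) has probability at least $1/5$ by (F1). Apply (F2) to these points with $\delta=1/10$. Since $N\rho_0$ is a large multiple of $d$, a union bound over $k$ gives (c).

**The matrix $\hat V$.** The law of $VE$ depends continuously on $V$ in total variation, so by (a) an admissible rational $\hat V$ exists. Put $\hat M=V^{-1}\hat V$. The laws of $\hat ME$ and $E$ differ by at most $\delta_1$ on halfspaces. By Lemma 1, $\|\hat M\|_{\rm op}\le1+\eta$, and each row $k$ of $\hat M$ has an entry of at least $1-\eta$. The column containing that entry is within $\sqrt{5\eta}<1/100$ of $e_k$. Different rows thus give different columns.

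Reordering the vertices preserves (b) and (c). We may therefore assume that the $k$th column of $\hat M$ is $e_k+v^{(k)}$, with $|v^{(k)}|\le1/100$.

**The linear program.** Fix $k$ and write $v=v^{(k)}$. Write $uV=\alpha e_k+b$, where the $k$th entry of $b$ is zero. The normalization in (4) reads $\alpha\bar E_k+b\cdot\bar E=1$, and the objective equals
$$\frac{1+v_k}{\bar E_k}\,(1-b\cdot\bar E)+b\cdot v .$$
The choice $b=0$ is feasible. Consider any feasible point with $b\ne0$ whose objective is at least as large. Then $b\cdot\bar E\le0.02|b|$, so $b\cdot\mathbf 1\le|b|/12$ by (b). For the point $i$ supplied by (c), feasibility gives
$$\alpha E_k^{(i)}\ge|b|/6-b\cdot\mathbf 1\ge|b|/12>0 .$$
Hence $\alpha>0$, $|b|\le12\alpha\rho_0$ and $|b\cdot\mathbf 1|\le\alpha\rho_0$. The normalization now gives $|1/\alpha-\bar E_k|\le2\rho_0$. Therefore
$$\alpha\le2,\qquad\|b\|_*\le26\rho_0,\qquad|\alpha-1|\le2|\bar E_k-1|+4\rho_0 .$$
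These bounds also hold when $b=0$. They show that the maximum in (4) is attained and that $\beta_k(UV)\le\rho$. Summing over the rows,
$$\|UV-I\|_*\le\sqrt2\,\big(2|\bar E-\mathbf 1|+4\rho_0\sqrt d\big)+26\rho_0\sqrt d\le\gamma .\qquad∎$$

### Proof of Lemma 5

Let $\Delta=\mathbb E\psi(AE)-\mathbb E\psi(A'E)$, with blocks $\Delta_0,\dots,\Delta_d$ as in (5). Put $\eta=\|B'-B\|_*$ and $\sigma=|\alpha'-\alpha|$, so that $\|A'-A\|_*\le\eta+2\sigma$. We first bound $\eta$ and $\lambda\sigma$ by $C|\Delta|$, and then bound the distance by these two quantities. The constants $C$ below do not depend on $\gamma_0$.

**The mean block.** We have
$$|\Delta_0|=\lambda\,|(A-A')\mathbf 1|\ge\lambda(\sigma-\eta). \tag{12}$$

**The facet blocks.** Fix $k\ge1$. Put $h=b_k'-b_k$ and $a=hA^{-1}$, so that $\|a\|_*\le2\|h\|_*$. The vector $(a\cdot\mathbf 1,a)$ has Euclidean norm $\|a\|_*$, and its inner product with $(1,x-\mathbf 1)$ is $a\cdot x$. Moreover,
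$$a\cdot AE=h\cdot E,\qquad a\cdot A'E=h\cdot E+a(A'-A)E .$$

For $u\in[\frac12,2]$, let $\Phi_u(y)=\mathbb P(uE_k+y\le t)=1-e^{-(t-y)_+/u}$. The variables $W=b_k\cdot E$ and $W'=b'_k\cdot E$ do not involve $E_k$, and $h\cdot E=W'-W$. Pairing $\Delta_k$ with $(a\cdot\mathbf 1,a)$ therefore gives
$$\begin{aligned}2\|h\|_*|\Delta_k|\ \ge\ &\mathbb E\big[(\Phi_{\alpha_k}(W)-\Phi_{\alpha_k}(W'))(W'-W)\big]\\&-\mathbb E\big[|\Phi_{\alpha_k}(W')-\Phi_{\alpha_k'}(W')|\,|h\cdot E|\big]\\&-\mathbb E\big[\phi_k(A'E)\,|a(A'-A)E|\big].\end{aligned}$$

The integrand of the first term is nonnegative, because $\Phi_u$ is nonincreasing. On $(-t,t)$ the slope of $\Phi_u$ is at most $-\frac14$. By Markov's inequality, both $W$ and $W'$ lie in this interval except with probability $2\gamma_0^2$. By Cauchy–Schwarz and (F1), the exceptional event contributes at most $C\gamma_0\|h\|_*^2$ to $\mathbb E(h\cdot E)^2$. For small $\gamma_0$, the first term is thus at least $\|h\|_*^2/8$.

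For the second term, $|\Phi_{\alpha_k}(W')-\Phi_{\alpha'_k}(W')|\le4\sigma(t+|W'|)$. That term is therefore at most $Ct\sigma\|h\|_*$ in absolute value.

For the third term, let $g=a(A'-A)E$. By Cauchy–Schwarz and Lemma 2,
$$\mathbb E[\phi_k|g|]\le(\mathbb E\phi_k)^{1/2}(\mathbb E\phi_kg^2)^{1/2}\le Ct\|h\|_*(\eta+\sigma).$$

We conclude that
$$\|b_k'-b_k\|_*\le16|\Delta_k|+Ct(\eta+\sigma).$$
Taking the $\ell_2$ norm over $k$ gives $\eta\le16|\Delta|+C\lambda(\eta+\sigma)$. By (12), $\lambda\sigma\le|\Delta|+\lambda\eta$. Since $\lambda\le\gamma_0$ is small, it follows that
$$\eta+\lambda\sigma\le C|\Delta|. \tag{13}$$

**The distance.** Let $M=A^{-1}A'$. Then $\|M-I\|_*\le2\|A'-A\|_*\le C(\eta+\sigma)$. The $k$th row of $A'=AM$ reads
$$A_k'=\alpha_kM_k+b_k+b_k(M-I).$$
Deleting the $k$th entry gives $\beta_k(M)\le2\|b'_k-b_k\|_*+Ct(\eta+\sigma)$. By Cauchy–Schwarz and (13),
$$\sum_k\beta_k(M)\le\sqrt d\,\big(2\eta+C\lambda(\eta+\sigma)\big)\le C\sqrt d\,|\Delta| .$$
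Lemma 3(ii) completes the proof. ∎

### Proof of Lemma 6

Let $x=AE$. The matrix in question has positive semidefinite blocks
$$\Psi_{kl}=\mathbb E\big[\phi_k\phi_l\,(1,x-\mathbf 1)(1,x-\mathbf 1)^T\big]$$
of size $d+1$. For a unit vector $(a_0,a)$, the affine function $g=a_0+a\cdot(x-\mathbf 1)$ satisfies
$$\mathbb Eg^2=\big(a_0+a\cdot(A\mathbf 1-\mathbf 1)\big)^2+|aA|^2\le C .$$
By Lemma 2, for distinct $k,l\ge1$, the operator norms of $\Psi_{kk}$, $\Psi_{kl}$, $\Psi_{0k}$ and $\Psi_{00}$ are at most $Ct$, $Ct^2$, $C\lambda t$ and $C\lambda^2$, respectively. The squared Frobenius norm of the whole matrix is therefore at most
$$C(d+1)\big(dt^2+d^2t^4+d\lambda^2t^2+\lambda^4\big)\le Cd^2t^2,$$
because $\lambda^2=dt^2\le1$. ∎

### Proof of Lemma 7

Let $G\sim N(0,\Sigma)$ and $F_u(y)=\mathbb EF(y-\sqrt u\,G)$, so that $F_0=F$ and $F_1=F'$. Put $\mathcal L=\sum_{i,j}\Sigma_{ij}\partial_i\partial_j$. Since $F$ is $C^2$ with bounded derivatives,
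$$\partial_uF_u(y)=\tfrac12\,\mathbb E(\mathcal LF)(y-\sqrt u\,G).$$
The function $\mathcal LF$ vanishes wherever $F$ does. With the convention $0/0=0$, Cauchy–Schwarz gives
$$(\partial_uF_u(y))^2\le\tfrac14\,F_u(y)\ \mathbb E\,\frac{(\mathcal LF)^2}{F}(y-\sqrt u\,G).$$
Hence, for every $\delta>0$,
$$\int\Big(\sqrt{F_1+\delta}-\sqrt{F_0+\delta}\Big)^2\le\int_0^1\!\!\int\Big(\partial_u\sqrt{F_u+\delta}\Big)^2dy\,du\le\frac1{16}\int\frac{(\mathcal LF)^2}F .$$
Letting $\delta\to0$, Fatou's lemma gives the same bound for $\mathsf h^2(F,F')$.

To evaluate the right side, let $y\sim F$, and put $S_i=(f'/f)(y_i)$ and $R_i=(f''/f)(y_i)$. The pairs $(S_i,R_i)$ are independent and centered, with $\mathbb ES_i^2=J_1$ and $\mathbb ER_i^2=J_2$. We have
$$\frac{\mathcal LF}F=2\sum_{i<j}\Sigma_{ij}S_iS_j+\sum_i\Sigma_{ii}R_i .$$
The summands are pairwise orthogonal. The second moment is therefore $2J_1^2\sum_{i\ne j}\Sigma_{ij}^2+J_2\sum_i\Sigma_{ii}^2$, as claimed. ∎
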